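\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\us}{\underline{s}}

\title{\bf Universal Horizons for Weakly Monotone Mean Field Games with Distribution Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean field games with a common noise, a quadratic control cost, drift $b_0(t,m)+u$ and volatilities that may depend on the conditional distribution $m$. We call a horizon $T$ universal if the game has exactly one equilibrium for every initial law and all convex, weakly monotone costs with $L^2$-Lipschitz gradients, however large the Lipschitz constant. If the volatilities do not depend on $m$ and $b_0$ is $\ell$-Lipschitz, we prove that $T$ is universal when $\ell T<\log 3+\sqrt2\arctan\sqrt2$. In dimension at least two this constant is optimal. For the volatilities we prove a rigidity theorem. In dimension one, for bounded, Lipschitz, time-independent and translation invariant coefficients, a universal horizon exists if and only if both volatilities are constant. Without common noise, translation invariance is not needed. In these cases any dependence of a volatility on the distribution, however weak, produces several equilibria on every time interval for a suitable weakly monotone cost and initial law.

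\medskip
\noindent{\bf Keywords } mean field games, common noise, weak monotonicity, FBSDEs, non-uniqueness

\noindent{\bf 2020 MR Subject Classification } 49N80, 91A16, 60H10, 93E20
\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria of large populations whose members interact through their distribution. See \cite{CD} for the probabilistic theory. A common noise makes this distribution random, and strong equilibria are then usually obtained from a monotonicity condition. Ahuja \cite{A} and Ahuja, Ren and Yang \cite{ARY} proved existence and uniqueness for convex costs that are weakly monotone, a property now also called displacement monotonicity. Their dynamics do not involve the distribution, and their costs may be arbitrarily large.

Huang and Tang \cite{HT} let the drift and both volatilities depend nonlinearly on the conditional distribution. They proved unique solvability when $L_mC_f^{-1}\le\delta(L,T)$. Here $L_m$ is a joint Lipschitz constant of the three coefficients in the measure, $C_f$ is the convexity parameter in the control, and $L$ bounds, among other things, the Lipschitz constants of the gradients of the costs. So the size of the costs, which plays no role in \cite{A,ARY}, enters the condition.

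Later work has developed in several directions. Bensoussan et al.\ \cite{BHTY} give further conditions that compare convexity with Lipschitz constants. For constant volatilities, a distribution dependent drift is covered by the theory of displacement monotone Hamiltonians \cite{GMMZ,MM} if the running cost is sufficiently strongly monotone. Bansil and M\'esz\'aros \cite{BM} enlarge that theory by canonical transformations, and Jackson and M\'esz\'aros \cite{JM} give an explicit horizon for semi-monotone games of controls. Bertucci and Meynard \cite{BeM} treat a common factor with a distribution dependent drift under additional monotonicity. More general volatilities are treated under monotonicity conditions in \cite{JT,BH}, and locally in time in \cite{MZZ}. The ill-posed examples of \cite{BF,BTWY} rely on costs that are not monotone.

In this paper, we ask which of the three coefficients in \cite{HT} force a restriction on the size of the costs. We study the state equation
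\[
dX_t=(b_0(t,m_t)+b_1X_t+u_t)\,dt+\sigma_0(t,m_t)\,dW_t+\tilde\sigma_0(t,m_t)\,d\tilde W_t
\]
with control cost $|u|^2/2$. We call $T$ a \emph{universal horizon} if the game on $[0,T]$ is uniquely solvable for every initial law and all convex, weakly monotone costs with $L^2$-Lipschitz gradients. The drift and the volatilities turn out to behave in opposite ways.

Suppose first that only the drift depends on $m$, with Lipschitz constant $\ell$. Theorem~\ref{thm:drift} gives an explicit $T^*(\ell,b_1)$ below which every horizon is universal, and shows that it is optimal in dimension $d\ge2$. One has
\begin{equation}\label{eq:const}
\ell\,T^*(\ell,0)=\log3+\sqrt2\arctan\sqrt2\approx2.4496,\qquad T^*(\ell,b_1)=\infty\iff b_1\le-\ell/\sqrt2.
\end{equation}
Non-sharp ranges of this kind are implicit in earlier work, under the regularity assumed there. For $b_1=0$, taking $b_0+u$ as the control in \cite[Assumption 1.3]{JM} leads to $\ell T<\sqrt2$. The criterion of \cite{BM} gives all horizons when $b_1\le-\ell$. Our proof combines a Riccati-type Lyapunov function with the continuation method of Hu and Peng \cite{HP}, as used in \cite{ARY,HT}. It shifts the adjoint process by a multiple of the state, as in \cite{BM}, but with a time-dependent multiple and an integrating factor.

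Our main result concerns the volatilities. Let $d=1$ and $b_1=0$, and let the coefficients be bounded, Lipschitz and time-independent. Assume that they are translation invariant, or that $\tilde\sigma_0=0$. Then \emph{a universal horizon exists if and only if $\sigma_0$ and $\tilde\sigma_0$ are constant} (Corollary~\ref{cor}). For each non-constant volatility in this class and each $T>0$, we construct deterministic weakly monotone costs and an initial law with several strong equilibria (Theorems~\ref{thm:ind} and~\ref{thm:com}). The volatility may be uniformly non-degenerate and have an arbitrarily small Lipschitz constant. In particular, the constant $\delta$ of \cite{HT} cannot be chosen independently of $L$. We are not aware of an earlier rigidity result of this type.

Both constructions rest on one observation. A cost $K^2x^2/2$ confines a noisy coordinate to a region of size $K^{-1/2}$, and the fluctuations in that region reveal the volatility. Reading them requires a coupling of strength $K^{1/2}$, whereas weak monotonicity tolerates a coupling of strength $K$ to that coordinate. A monotone cost can therefore turn a small change of volatility into a large force, which moves the population to where that change occurs. For the individual noise, we confine a small group of players. For the common noise, we confine the conditional mean, and we use a cell problem of the kind familiar from periodic homogenization to make the construction exact on every path.

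We do not decide the borderline $T=T^*$. For $d=1$ we show only that the best constant in \eqref{eq:const} lies between the stated value and $4$. We also leave open whether Corollary~\ref{cor} needs translation invariance when there is a common noise.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:smp} gives the assumptions and the associated forward-backward stochastic differential equation (FBSDE). Section~\ref{sec:drift} treats the drift and Section~\ref{sec:vol} the volatilities. The lemmas of these two sections are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations}
Let $W,\tilde W$ be $d$-dimensional Brownian motions and $\xi_0$ a square-integrable $\br^d$-valued random variable, all independent. Let $\f$ be the augmented filtration of $(\xi_0,W,\tilde W)$ and $\tilde\f$ that of $\tilde W$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The space $\lr^2_\f$ consists of the progressively measurable processes with $\int_0^T\|u_t\|^2dt<\infty$, and $\mathcal S^2_\f$ of the continuous adapted processes with $\e\sup_t|X_t|^2<\infty$.

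The space $\pr_2=\pr_2(\br^d)$ carries the Wasserstein distance $W_2$. For $m\in\pr_2$, let $\bar m$ be its mean and $s(m)$ its standard deviation. A function on $\pr_2$ is \emph{translation invariant} if it takes the same value at $\lr(X)$ and $\lr(X+c)$ for all $X$ and all constants $c$. For a function $\varphi(x,m)$ we put $\varphi[X]=\varphi(X,\lr(X))$. We write $X^c=X-\e X$, and $[y]_w=\max\{-w,\min\{y,w\}\}$ for $w\ge0$. The symbol $\Delta$ denotes an unprimed quantity minus its primed counterpart.

\subsection{Formulation of the Problem}
\begin{problem}\label{prob}
Find $\hat u\in\lr^2_\f$ which minimizes
\[
J(u|m)=\e\Big[\int_0^T\Big(\frac12|u_t|^2+f(t,X^u_t,m_t)\Big)dt+g(X^u_T,m_T)\Big]
\]
over $u\in\lr^2_\f$, where $m_t=\lr(X_t^{\hat u}|\tilde\f_t)$ and
\[
dX^u_t=(b_0(t,m_t)+b_1X^u_t+u_t)dt+\sigma_0(t,m_t)dW_t+\tilde\sigma_0(t,m_t)d\tilde W_t,\qquad X_0^u=\xi_0.
\]
\end{problem}
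For $d=1$ this is the problem of \cite{HT}, with a quadratic control cost and with volatilities that do not involve the player's own state or control.

\section{Stochastic Maximum Principle}\label{sec:smp}

We use the following assumptions. All data are deterministic and measurable.

\medskip
\textbf{(A1)} $b_1\in\br$. The functions $b_0,\sigma_0,\tilde\sigma_0$ are bounded at $m=\delta_0$ and Lipschitz in $m$, uniformly in $t$. The number $\ell>0$ is a Lipschitz constant of $b_0(t,\cdot)$.

\textbf{(A2)} There is $L<\infty$ such that each of $\varphi=g$ and $\varphi=f(t,\cdot,\cdot)$ is convex and differentiable in $x$, the map $\varphi_x(\cdot,m)$ is $L$-Lipschitz, $|\varphi(0,m)|^{1/2}+|\varphi_x(0,m)|\le L(1+W_2(m,\delta_0))$, and
\begin{equation}\label{eq:lip}
\|\varphi_x[X]-\varphi_x[X']\|\le L\|X-X'\|,\qquad X,X'\in L^2.
\end{equation}

\textbf{(A3)} (Weak monotonicity) For the same $\varphi$, $\la\varphi_x[X]-\varphi_x[X'],X-X'\ra\ge0$ for all $X,X'\in L^2$.

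\medskip
Costs satisfying (A2) and (A3) are called \emph{admissible}. Inequality \eqref{eq:lip} and (A3) concern only the joint law of $(X,X')$. By conditioning, they remain true when laws are replaced by conditional laws given $\tilde\f_t$. In dimension one, when we specify only $\varphi_x$, we take $\varphi(0,m)=0$.

\begin{remark}
Assumption (H5) of \cite{HT} asks that $\varphi_x(x,\cdot)$ be Lipschitz uniformly in $x$. The continuation proof given there uses only its consequence \eqref{eq:lip}. The costs built in Theorems~\ref{thm:drift}(ii) and~\ref{thm:ind} satisfy the uniform condition. Those of Remark~\ref{rem:d1} and Theorem~\ref{thm:com} are quadratic in $x$ with a leading coefficient depending on $m$, and satisfy only \eqref{eq:lip}.
\end{remark}

For a fixed flow $m$, the functional $J(\cdot|m)$ is convex and has G\^ateaux gradient $u+p$, where $p$ is the adjoint process. Hence the solutions of Problem~\ref{prob} correspond one-to-one, through $\hat u=-p$, to the solutions $(X,p,q,\tilde q)\in(\mathcal S^2_\f)^2\times(\lr^2_\f)^2$ of
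\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
&dX_t=(b_0(t,m_t)+b_1X_t-p_t)dt+\sigma_0(t,m_t)dW_t+\tilde\sigma_0(t,m_t)d\tilde W_t,\\
&dp_t=-(b_1p_t+f_x(t,X_t,m_t))dt+q_tdW_t+\tilde q_td\tilde W_t,\\
&X_0=\xi_0,\qquad p_T=g_x(X_T,m_T),\qquad m_t=\lr(X_t|\tilde\f_t);
\end{aligned}\right.
\end{equation}
compare \cite[Section 3]{HT}. We denote a solution simply by $(X,p)$.

\begin{definition}
A number $T>0$ is a universal horizon for $(b_0,b_1,\sigma_0,\tilde\sigma_0)$ if \eqref{fbsde} has exactly one solution on $[0,T]$ for every admissible $(f,g)$ and every initial law in $\pr_2$.
\end{definition}

We record a way of building costs when $d=1$. Fix $\us>0$ and, with $s=s(m)$, set
\begin{equation}\label{eq:S}
S(m)=\begin{cases}s,&s\ge\us,\\ (s^2+\us^2)/(2\us),&s<\us,\end{cases}\qquad \zeta(x,m)=\frac{x-\bar m}{s\vee\us}.
\end{equation}

\begin{lemma}\label{lem:S}
Let $X,X'\in L^2$, $s=s(\lr(X))$ and $\Delta\zeta=\zeta[X]-\zeta[X']$.
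\begin{enumerate}
\item[(i)] $\|\Delta X^c\|\le|\Delta S|+(s\vee\us)\|\Delta\zeta\|$.
\item[(ii)] For numbers $G,G'\ge c\ge0$, $\la G\zeta[X]-G'\zeta[X'],\Delta X\ra\ge\Delta G\,\Delta S+c\us\|\Delta\zeta\|^2$.
\item[(iii)] If $F,G:\pr_2\to\br$ are Lipschitz and $|G(m)|\le C(1+s(m))$, then $\varphi_x=F+G\zeta$ satisfies \eqref{eq:lip} for some $L$. If also $G\ge0$, then $\varphi$ satisfies (A2).
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|\zeta[X']\|\le1$, $s\vee\us=S\vee\us$, and $\Delta X^c=(s\vee\us)\Delta\zeta+\zeta[X']\,\Delta(s\vee\us)$. This gives (i). It also gives $(s\vee\us)\|\Delta\zeta\|\le2\|\Delta X\|$, from which (iii) follows. The map $X\mapsto S(\lr(X))$ is convex with gradient $\zeta[X]$, so $\la\zeta[X'],\Delta X\ra\le\Delta S\le\la\zeta[X],\Delta X\ra$. Moreover $\us\zeta[X]$ is the projection of $X$ on the convex set $\{Y:\e Y=0,\ \|Y\|\le\us\}$, so $\la\Delta\zeta,\Delta X\ra\ge\us\|\Delta\zeta\|^2$. Writing $G=(G-c)+c$ and $G'=(G'-c)+c$ yields (ii).
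\end{proof}

\section{Solvability of FBSDE \eqref{fbsde}: Distribution Dependent Drift}\label{sec:drift}

In this section the volatilities depend on $t$ only. Define
\[
\Psi(P)=\begin{cases}2P^2+2b_1P+\ell^2/4,&0\le P\le\ell/2,\\ P^2+(2b_1+\ell)P,&P\ge\ell/2,\end{cases}
\qquad T^*(\ell,b_1)=\int_0^\infty\frac{dP}{\Psi^+(P)},
\]
with $1/0=\infty$. The minimum of $\Psi(P)/P$ is $\sqrt2\ell+2b_1$, and $\Psi$ is locally Lipschitz. Hence $T^*=\infty$ exactly when $b_1\le-\ell/\sqrt2$. For $b_1=0$ the two pieces of the integral equal $\ell^{-1}\sqrt2\arctan\sqrt2$ and $\ell^{-1}\log3$. This proves \eqref{eq:const}.

\begin{theorem}\label{thm:drift}
Let (A1) hold, with $\sigma_0$ and $\tilde\sigma_0$ independent of $m$.
\begin{enumerate}
\item[(i)] Every $T<T^*(\ell,b_1)$ is a universal horizon.
\item[(ii)] Let $d\ge2$ and $T>T^*(\ell,b_1)$. There are an $\ell$-Lipschitz drift $b_0(t,m)=A(t)\bar m$ and admissible costs such that \eqref{fbsde} is not uniquely solvable for any initial law, and has no solution for some initial laws.
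\end{enumerate}
\end{theorem}

Following \cite{HT}, we use inputs $\ii=(\ii^b,\ii^f,\ii^g)\in\lr^2_\f\times\lr^2_\f\times L^2(\f_T)$, with the product Hilbert norm $\|\ii\|_{\mathbb I}$. For $\gamma\in[0,1]$, let $\mathcal E(\gamma,\ii)$ be \eqref{fbsde} with $(b_0,f_x,g_x)$ replaced by $\gamma(b_0,f_x,g_x)+\ii$. The next lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:stab}
Let $T<T^*(\ell,b_1)$. There is a constant $C$, depending only on $(\ell,b_1,T)$, such that for all admissible costs and all $\gamma\in[0,1]$, any solutions $(X,p)$ of $\mathcal E(\gamma,\ii)$ and $(X',p')$ of $\mathcal E(\gamma,\ii')$ satisfy
\[
\e\sup_{t\le T}|\Delta X_t|^2+\int_0^T\|\Delta p_t\|^2dt\le C\|\Delta\ii\|^2_{\mathbb I}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
(i) Uniqueness follows from Lemma~\ref{lem:stab}. The system $\mathcal E(0,\ii)$ is solvable: solve the linear backward equation and then the forward one. Suppose that $\mathcal E(\gamma,\ii)$ is solvable for every $\ii$. Given $X\in\mathcal S^2_\f$ with conditional laws $m_t$, solve it with the input
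\[
\ii+\eta\big(b_0(\cdot,m),\,f_x(\cdot,X,m),\,g_x(X_T,m_T)\big).
\]
By Lemma~\ref{lem:stab} and \eqref{eq:lip}, the map sending $X$ to the forward component of this solution is a contraction for $\eta\le\eta_0(\ell,b_1,T,L)$. Its fixed point solves $\mathcal E(\gamma+\eta,\ii)$. Finitely many steps reach $\gamma=1$.

(ii) Identify the first two coordinates with $\mathbb C$. Let complex numbers act on this plane by multiplication, and as zero on the other coordinates. Since $T^*<\infty$, we have $\Psi>0$. For $a:[0,\infty)\to\{z\in\mathbb C:|z|\le\ell\}$, put
\[
\Psi_a(P)=P^2+2b_1P+P\operatorname{Re}a(P)+\tfrac14(\operatorname{Im}a(P))^2.
\]
Then $\Psi_a=\Psi$ if $a(P)=2P+\mathrm i\sqrt{\ell^2-4P^2}$ on $[0,\ell/2]$ and $a=\ell$ on $[\ell/2,\infty)$. Replace this $a$ on $[0,\ell/2]$ by a piecewise linear interpolation, so fine that $\Psi_a>0$ and $T_a:=\int_0^\infty dP/\Psi_a<T$. Define $P(t)$ by $\int_{P(t)}^\infty dP/\Psi_a=t$ for $0<t\le T_a$, and $P(t)=0$ afterwards. Set
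\[
A(t)=a(P(t)),\qquad\Pi=P-\tfrac{\mathrm i}2\operatorname{Im}A,\qquad Q=\dot\Pi+\Pi^2+(A+2b_1)\Pi.
\]
The function $\Pi$ is locally Lipschitz on $(0,T]$, and $\operatorname{Re}Q=\dot P+\Psi_a(P)\ge0$. Near $t=0$, $Q$ is real and $\dot P=-\Psi_a(P)$, so $Q=0$ there. Thus $Q$ is bounded. Also $\operatorname{Re}\Pi(T)=0$. Hence the costs $f=x\cdot Q(t)\bar m$ and $g=-x\cdot\Pi(T)\bar m$ are admissible.

If $(X,p)$ solves \eqref{fbsde}, the planar components $x,y$ of $\e X,-\e p$ satisfy
\begin{equation}\label{eq:ode}
\dot x=(A+b_1)x+y,\qquad\dot y=-b_1y+Qx,\qquad y(T)=\Pi(T)x(T).
\end{equation}
For any solution of \eqref{eq:ode}, $\frac d{dt}(y-\Pi x)=-(b_1+\Pi)(y-\Pi x)$, so $y=\Pi x$ on $(0,T]$. As $|\Pi(t)|\to\infty$ when $t\to0$, this forces $x(0)=0$. So \eqref{fbsde} has no solution if the planar component of $\e\xi_0$ is nonzero. Finally, let $(x,y)$ solve \eqref{eq:ode} with $x(T)=1$. Since $x(0)=0$, adding $(x,-y)$ to any solution of \eqref{fbsde} gives another one.
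\end{proof}

\begin{remark}\label{rem:d1}
A bound on $\ell T$ is needed for $d=1$ too. Let $\ell T>4$, $b_0(m)=\ell s(m)$, $b_1=\sigma_0=\tilde\sigma_0=f=0$ and $\us=1$. By Lemma~\ref{lem:S}, $g_x=\lambda(S-\bar m)(\zeta-1)$ is admissible for any nondecreasing Lipschitz $\lambda:\br\to[0,1]$. Take $\xi_0=(T+1)Z$, where $Z$ has mean $0$ and variance $1$. For $j\in[0,1]$, the choice $p\equiv j(Z-1)$ gives $\zeta[X_T]=Z$ and
\[
S(m_T)-\bar m_T=c+j(\ell T^2/2-2T),
\]
with $c$ independent of $j$. This is strictly increasing in $j$, so we can choose $\lambda$ to map it to $j$. Every $j\in[0,1]$ then gives a solution.
\end{remark}

\section{Non-uniqueness for FBSDE \eqref{fbsde}: Distribution Dependent Volatilities}\label{sec:vol}

Throughout this section we assume the following.

\medskip
\textbf{(A4)} $d=1$, $b_1=0$, and $b_0,\sigma_0,\tilde\sigma_0$ are Lipschitz functions of $m$ alone.

\begin{theorem}\label{thm:ind}
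Let (A4) hold, with $\sigma_0$ bounded and not constant. Suppose that either (a) $\sigma_0$ is translation invariant, or (b) $\tilde\sigma_0=0$ and $b_0$ is bounded. Then for every $T>0$ and every integer $N$ there are admissible costs, with $g=0$, and a finitely supported initial law for which \eqref{fbsde} has at least $N$ solutions.
\end{theorem}

\begin{theorem}\label{thm:com}
Let (A4) hold, with $b_0,\sigma_0,\tilde\sigma_0$ bounded and translation invariant, and $\tilde\sigma_0$ not constant. Then for every $T>0$ there are admissible costs and an initial law for which \eqref{fbsde} has at least two solutions.
\end{theorem}

In both theorems the solutions have different flows of conditional laws. Together with Theorem~\ref{thm:drift}(i), they give the following characterization.

\begin{corollary}\label{cor}
Let (A4) hold with bounded coefficients. Suppose that all three are translation invariant, or that $\tilde\sigma_0=0$. Then a universal horizon exists if and only if $\sigma_0$ and $\tilde\sigma_0$ are constant. In that case every $T<\ell^{-1}(\log3+\sqrt2\arctan\sqrt2)$ is universal.
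\end{corollary}

\subsection{Individual Noise}

In case (a) we first replace $b_0$ and $\tilde\sigma_0$ by zero, and restore them at the end. So let $\tilde\sigma_0=0$ and $|b_0|,|\sigma_0|\le B$. Put $\iota=0$ in case (a) and $\iota=1$ in case (b). We build $N$ auxiliary costs, each of which steers the population to a different volatility, and then merge them into one cost.

The range of $\sigma_0$ is a non-degenerate interval, so $\sigma_0^2$ is not constant. By density, $\sigma_0^2(\mu)\ne\sigma_0^2(\delta_0)$ for some finitely supported $\mu$. As $\mu$ is contracted to $\delta_0$, the function $\sigma_0^2$ takes infinitely many values. Hence there are a centered, finitely supported random variable $Z$, and numbers $a_i\in(0,\frac12]$ and $c_i\in\br$, such that
\[
v_i:=\sigma_0^2(\lr(a_iZ+c_i)),\qquad 1\le i\le N,
\]
are distinct. Put $\gamma_i=a_i^{-1}-1\ge1$. For $t_0\in(0,T\wedge1)$ and a large integer $n$, set
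\[
\epsilon=n^{-3},\quad w=n^{-19},\quad\tau=n^{-40},\quad K=n^{49},\quad\theta=(t_0\tau)^{-1},
\]
\[
J=[t_0,t_0+3\tau],\qquad J'=[t_0+\tau,t_0+2\tau].
\]

The population consists of a group of mass $\epsilon$ and a bulk of mass $1-\epsilon$. Relative to the mean, their centers will be
\[
x^-_t=-(1-\epsilon)D_t,\qquad x_t^+=\epsilon D_t,\qquad\text{where}\quad\ddot D=2K^2w\mathbf1_J,\quad D_T=n,\quad\dot D_T=0.
\]
Note that $n\le D_t\le n+9/n$ on $J$. Let $\Omega_-$ be an event of probability $\epsilon$, independent of $Z$, and let $\Omega_+$ be its complement. Take $\xi_0=x_0^-$ on $\Omega_-$ and $\xi_0=x_0^++Z$ on $\Omega_+$. Then $\e\xi_0=0$, and for large $n$ both $\Omega_-$ and $Z\mathbf1_{\Omega_+}$ are determined by $\xi_0$.

For $t\notin J$ let $\phi_i(t,\cdot)=0$. For $t\in J$ let
\[
\phi_i(t,x)=\begin{cases}K^2(x-x_t^-),&x\le x_t^-+w,\\
2K^2w+\theta\mathbf1_{J'}(t)\big(x-x_t^++(\gamma_i-1)[x-x_t^+]_{n/2}\big),&x\ge x_t^+-n/2,\end{cases}
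\]
with affine interpolation in between. Since $K^2w=n^{79}$ and $n\theta=n^{41}/t_0$, the following holds for large $n$. For $t\notin J'$, the function $\phi_i(t,\cdot)$ is nondecreasing and independent of $i$. For $t\in J'$,
\begin{equation}\label{eq:slope}
\partial_x\phi_i\ge\theta+\tfrac12K^2\mathbf1_{\{|x-x_t^-|\le w\}}\quad\text{a.e.},\qquad|\phi_i-\phi_j|\le Cn\theta,
\end{equation}
with $C$ independent of $n$. The auxiliary costs are given by
\[
f^i_x(t,x,m)=\phi_i(t,x-\bar m)-\int\phi_i(t,x'-\bar m)\,m(dx')+\iota\theta\mathbf1_{J'}(t)(\bar m-2c_i).
\]
They are admissible, because
\begin{equation}\label{eq:pair}
\la\Delta f^i_x,\Delta X\ra=\la\phi_i(t,X^c)-\phi_i(t,X'^c),\Delta X^c\ra+\iota\theta\mathbf1_{J'}(t)|\e\Delta X|^2.
\end{equation}
We measure the spread of the small group by
\[
\Theta_t(m)=\epsilon^{-1}\int h\big(\sqrt{2K}(x-\bar m-x_t^-)\big)m(dx),\qquad h(y)=(1-|y|)^+.
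\]
Let $H(v)$ be the integral of $h$ against the centered normal law of variance $v$. It is continuous and strictly decreasing on $[0,\infty)$. The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:read}
Fix $t_0$. For large $n$ and each $i$, FBSDE \eqref{fbsde} with costs $(f^i,0)$ has a solution $(X^i,p^i)$ independent of $\tilde W$. As $n\to\infty$, uniformly in $t\in J'$,
\[
\Theta_t(\lr(X_t^i))=H(v_{i,n}(t))+o(1)\quad\text{for some }v_{i,n}(t)\ge0\text{ with }|v_{i,n}(t)-v_i|\le C_0\sqrt{t_0}+o(1).
\]
Here $C_0$ depends only on $B$ and the Lipschitz constant of $\sigma_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Choose disjoint compact intervals $I_i$ with $H(v_i)$ in their interiors, and Lipschitz functions $\lambda_i:\br\to[0,1]$ with $\sum_i\lambda_i=1$ and $\lambda_i=1$ on $I_i$. By Lemma~\ref{lem:read}, we can fix $t_0$ so small that $\Theta_t(\lr(X^i_t))\in I_i$ on $J'$ for all large $n$. Define
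\[
f(t,x,m)=\sum_{i=1}^N\lambda_i(\Theta_t(m))f^i(t,x,m),\qquad g=0.
\]
The $f^i$ coincide off $J'$, so $f(t,\cdot,\lr(X_t^i))=f^i(t,\cdot,\lr(X_t^i))$ for every $t$. Thus all the $(X^i,p^i)$ solve \eqref{fbsde} with costs $(f,0)$. Their centered laws differ on $J'$, since the $I_i$ are disjoint.

The function $f$ is convex in $x$. Since $\Theta_t$ is Lipschitz and the differences $f^i_x-f^1_x$ are bounded, $f_x$ is Lipschitz in $(x,m)$. It remains to check (A3) for $t\in J'$. Put
\[
\alpha=\|\Delta[X^c-x_t^-]_w\|,\qquad\delta^2=\|\Delta X^c\|^2+\iota|\e\Delta X|^2.
\]
As $w\sqrt{2K}\ge1$, we have $h(\sqrt{2K}y)=h(\sqrt{2K}[y]_w)$, and so $|\Delta\Theta_t|\le n^3\sqrt{2K}\,\alpha$. Write
\[
\Delta f_x=\sum_i\lambda_i(\Theta_t(\lr(X)))\,\Delta f_x^i+\sum_i\Delta\big(\lambda_i(\Theta_t)\big)\,(f^i_x-f_x^1)[X'].
\]
By \eqref{eq:slope} and \eqref{eq:pair},
\[
\la\Delta f_x,\Delta X\ra\ge\theta\delta^2+\tfrac12K^2\alpha^2-Cn^4\theta\sqrt K\,\alpha\delta,
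\]
with $C$ independent of $n$. The right side is nonnegative as soon as $C^2n^8\le2K/\theta=2t_0n^9$, which holds for large $n$. This proves case (b).

In case (a), $f_x$ is unchanged when $x$ and $m$ are translated together. Let $m_t^{i,z}=\lr(X_t^i+z)$ for $z\in\br$. With the original $b_0$ and $\tilde\sigma_0$, solve the Lipschitz SDE
\[
d\Xi_t=b_0(m_t^{i,\Xi_t})dt+\tilde\sigma_0(m_t^{i,\Xi_t})d\tilde W_t,\qquad\Xi_0=0.
\]
Then $\lr(X^i_t+\Xi_t|\tilde\f_t)=m_t^{i,\Xi_t}$, and $(X^i+\Xi,p^i)$ solves the original FBSDE. The centered conditional laws are unchanged, so these solutions are distinct.
\end{proof}

\subsection{Common Noise}

Assume the hypotheses of Theorem~\ref{thm:com}, with $|\sigma_0|\le B$, and put $\nu=\tilde\sigma_0^2/2$. Some measure $\mu$ has $\nu(\mu)\ne\nu(\delta_0)$. By translation invariance it is not a Dirac mass. Contracting it, we find $Z$ with mean $0$ and variance $1$, and $0<s_1<s_2$, such that the numbers $\nu_i=\nu(\lr(s_iZ))$ differ. The next lemma provides an observable $\psi$ which distinguishes $\nu_1$ from $\nu_2$, uniformly in the starting point. It is proved in Appendix~\ref{app:C}.

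\begin{lemma}\label{lem:cell}
Let $\nu_1\ne\nu_2$ be nonnegative. There are smooth functions $V_1,V_2,\chi_1,\chi_2,\Phi,\psi$ of $(r,y)\in\br^2$, $1$-periodic in $r$, with the following properties.
\begin{enumerate}
\item[(i)] $V_i-y$, $\chi_i$, $\Phi-y$ and $\psi$ are bounded, as is each of their $y$-derivatives, and $\partial_y\Phi\ge\frac12$.
\item[(ii)] $V_i=y$ and $\chi_i=0$ when $r$ is an integer.
\item[(iii)] With $\mathcal A_i=-\partial_r+V_i\partial_y-\nu_i\partial_y^2$, we have $\mathcal A_iV_i=\Phi$ and $\mathcal A_i\chi_i=\psi+i-1$ for $i=1,2$.
\end{enumerate}
\end{lemma}

Define $S$ and $\zeta$ by \eqref{eq:S} with $\us=s_1/2$. Set
\[
w_0=\tfrac14\min\{s_1,s_2-s_1\},\qquad a_0=s_2+4+2s_2/T+B^2/s_1.
\]
Fix Lipschitz cutoffs $\lambda_i(S)$, equal to $1$ for $|S-s_i|\le w_0$ and to $0$ for $|S-s_i|\ge2w_0$. The cost depends on an integer $R$ and on parameters $\kappa,w,\Lambda_0,a,K$, where $K\ge2R/T$. We put
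\[
t_0=T-R/K,\qquad r=K(t-t_0),\qquad y=\sqrt K\,\bar m.
\]
For $t\ge t_0$, we define the following functions of $(t,m)$:
\begin{align*}
\Lambda(S)&=\Lambda_0+S+\kappa[S-s_1]_w+\kappa[S-s_2]_w,\qquad e_i=[\nu-\nu_i]_{(w-|S-s_i|)^+},\\
U_i&=\Big(1-\frac rR\Big)\big(\Lambda(S)-(i-1)a\big)+\frac aR\chi_i,\\
E_i&=-ab_0\partial_y\chi_i+\frac R{\sqrt K}\Big[\Big(1-\frac rR\Big)(1+\kappa)\Big(U_i-\frac{\sigma_0^2}{2S}\Big)+\frac{\sigma_0^2}{2S^2}U_i\Big],\\
F&=\Phi-\sum_ie_i\partial_y^2V_i-K^{-1/2}\sum_i\lambda_i(S)b_0\partial_yV_i,\\
G&=\Lambda(S)+a\psi-a\sum_ie_i\partial_y^2\chi_i+K^{-1/2}\sum_i\lambda_i(S)E_i.
\end{align*}
The costs are given by
\begin{equation}\label{eq:cost}
f_x(t,x,m)=\mathbf1_{\{t\ge t_0\}}\Big(K^{3/2}F+\frac KR\,G\,\zeta(x,m)\Big),\qquad g_x(x,m)=K\bar m.
\end{equation}
The next lemma is proved in Appendix~\ref{app:D}.

\begin{lemma}\label{lem:mono}
There are $R$, $\kappa>0$, $w\in(0,w_0]$ with $\kappa w\le1$, and $\Lambda_*>0$ with the following property. For every $\Lambda^*\ge\Lambda_*$ and all sufficiently large $K$, the costs \eqref{eq:cost} are admissible whenever $|a|\le a_0$ and $\Lambda_*\le\Lambda_0\le\Lambda^*$.
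\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:com}]
Fix $R,\kappa,w,\Lambda_*$ as in Lemma~\ref{lem:mono}. We take $\xi_0=MZ$ with $M>s_2$, and construct one solution for each $i=1,2$.

\emph{Step 1: the interval $[0,t_0]$.} Put $k_i=(M/s_i-1)/t_0$ and $k_i(t)=(t_0-t+1/k_i)^{-1}$. Solve successively
\[
dY_t=-k_i(t)Y_tdt+\sigma_0(\lr(Y_t))dW_t,\qquad Y_0=MZ,
\]
\[
dx_t=(b_0(\lr(Y_t))-\bar p_t)dt+\tilde\sigma_0(\lr(Y_t))d\tilde W_t,\quad x_0=0,\qquad\bar p_t=\frac{x_t+\int_t^{t_0}b_0(\lr(Y_{t'}))dt'}{t_0-t+1/K}.
\]
Let $X=x+Y$ and $p_t=\bar p_t+k_i(t)Y_t$. Both summands of $p$ are martingales. By translation invariance, $(X,p)$ satisfies the two equations of \eqref{fbsde} on $[0,t_0]$, with $\bar m_t=x_t$ and
\begin{equation}\label{eq:match}
p_{t_0}=K\bar m_{t_0}+k_iY_{t_0}.
\end{equation}
The variable $Y_{t_0}$ is $s_iZ$ plus an independent centered Gaussian variable of variance
\[
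\rho_i\le B^2\int_0^{t_0}(1+k_i(t_0-t))^{-2}dt\le B^2/k_i.
\]
Its standard deviation $\hat s_i=(s_i^2+\rho_i)^{1/2}$ therefore satisfies
\begin{equation}\label{eq:imp}
0\le k_i\hat s_i-(M-s_i)/t_0\le B^2/(2s_1).
\end{equation}

\emph{Step 2: choice of the parameters.} Define $\Lambda_0$ and $a$ by the two equations
\begin{equation}\label{eq:param}
\Lambda(\hat s_i)-(i-1)a=k_i\hat s_i,\qquad i=1,2.
\end{equation}
As $M\to\infty$, we have $\rho_i\to0$ and $\Lambda_0\to\infty$, uniformly in $t_0\in[T/2,T]$. Fix $M$ so that $\Lambda_0\ge\Lambda_*$ and $(1+\operatorname{Lip}\nu)\sqrt{\rho_i}\le w/2$ for all such $t_0$. Then $0<\hat s_2-\hat s_1\le s_2$. By \eqref{eq:imp} and $\kappa w\le1$,
\[
|a|\le|\Lambda(\hat s_2)-\Lambda(\hat s_1)|+|k_1\hat s_1-k_2\hat s_2|\le a_0.
\]
Also $\Lambda_0$ is bounded uniformly in $K$. So the costs \eqref{eq:cost} are admissible for large $K$.

\emph{Step 3: the interval $[t_0,T]$.} Continue $X$ by solving the forward equation of \eqref{fbsde} with the feedback
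\begin{equation}\label{eq:feed}
p_t=\sqrt K\,V_i(r,\sqrt K\bar m_t)+U_i(t,m_t)\zeta(X_t,m_t).
\end{equation}
By Lemma~\ref{lem:S}(iii) this feedback is Lipschitz in the sense of \eqref{eq:lip}, so Picard iteration gives a strong solution. By Lemma~\ref{lem:cell}(ii) and \eqref{eq:param}, formula \eqref{eq:feed} agrees with \eqref{eq:match} at $t_0$, and it gives $p_T=K\bar m_T=g_x(X_T,m_T)$.

With $Y_t=X_t-\bar m_t$ and $s=s(m_t)$, conditioning on $\tilde W$ gives
\[
d\bar m_t=(b_0-\sqrt KV_i)dt+\tilde\sigma_0d\tilde W_t,\qquad dY_t=-U_i\zeta\,dt+\sigma_0dW_t,\qquad\frac{d(s^2)}{dt}=-\frac{2U_is^2}{s\vee\us}+\sigma_0^2.
\]
We have $|U_i|\le C(1+s)$ with $C$ independent of $K$. By Gronwall's inequality, $s$ and $U_i$ are bounded by a deterministic constant independent of $K$. Since $T-t_0=R/K$, it follows that $\e[|Y_t-Y_{t_0}|^2|\tilde\f_t]\le C/K$. So the centered version of $m_t$ lies within $\sqrt{\rho_i}+\sqrt{C/K}$ of $\lr(s_iZ)$. For large $K$, almost surely,
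\[
|S(m_t)-s_i|+|\nu(m_t)-\nu_i|<w,\qquad t_0\le t\le T.
\]
Along this trajectory, therefore, $S=s$, $\Lambda'(S)=1+\kappa$, $e_i=\nu-\nu_i$, $\lambda_i=1$, and $e_j=\lambda_j=0$ for $j\ne i$. Moreover
\[
dS=\Big(\frac{\sigma_0^2}{2S}-U_i\Big)dt,\qquad d\zeta=-\frac{\sigma_0^2}{2S^2}\zeta\,dt+\frac{\sigma_0}SdW_t.
\]
By It\^o's formula and Lemma~\ref{lem:cell}(iii), the drift of $\sqrt KV_i$ is
\[
-K^{3/2}(\Phi-e_i\partial_y^2V_i)+Kb_0\partial_yV_i=-K^{3/2}F,
\]
and the drift of $U_i$ is
\[
-\frac KR\big(\Lambda(S)+a\psi-ae_i\partial_y^2\chi_i\big)+\frac{a\sqrt K}Rb_0\partial_y\chi_i-\Big(1-\frac rR\Big)(1+\kappa)\Big(U_i-\frac{\sigma_0^2}{2S}\Big).
\]
The martingale part of $U_i$ is driven by $\tilde W$ and that of $\zeta$ by $W$, so their covariation vanishes. Hence the drift of $U_i\zeta$ is $-(K/R)G\zeta$, and that of $p$ is $-f_x(t,X_t,m_t)$. The martingale integrands of $p$ are bounded by a constant times $1+|\zeta|$, so they are square-integrable. Thus $(X,p)$ solves \eqref{fbsde}. The two solutions differ, because $s(m_{t_0})=\hat s_i$.
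\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:stab}}\label{app:A}

By monotone convergence, there is $\epsilon>0$ with $\int_\epsilon^\infty(\Psi^++\epsilon)^{-1}dP>T$. The equation
\[
\dot P=-\Psi^+(P)-\epsilon,\qquad P(T)=\epsilon,
\]
then has a bounded positive solution on $[0,T]$, which depends only on $(\ell,b_1,T)$. With $\vartheta=P\wedge(\ell/2)$, we have
\begin{equation}\label{eq:Psi}
\Psi(P)=P^2+2b_1P+\ell^2/4+\vartheta^2+(P-\vartheta)\ell.
\end{equation}
Put $\xi=\Delta X$, $y=-\Delta p$ and $\beta=\gamma\Delta b_0$, so that $\|\beta_t\|\le\ell\|\xi_t\|$. The volatilities cancel in the difference. Thus $\dot\xi=\beta+b_1\xi+y+\Delta\ii^b$, and $y$ has drift $-b_1y+\gamma\Delta f_x+\Delta\ii^f$. Let
\[
z=y-P\xi,\qquad V(t)=\la\xi_t,z_t\ra,\qquad\mathcal R=\la\Delta\ii^b,z-P\xi\ra+\la\Delta\ii^f,\xi\ra.
\]
It\^o's formula and (A3) give
\[
\dot V\ge\|z\|^2+\la\beta,z-P\xi\ra-(\dot P+P^2+2b_1P)\|\xi\|^2+\mathcal R.
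\]
Subtract $2\vartheta V$ and complete the square, with $\hat z=z+\beta/2-\vartheta\xi$:
\begin{align*}
\dot V-2\vartheta V&\ge\|\hat z\|^2-\tfrac14\|\beta\|^2-(P-\vartheta)\la\beta,\xi\ra-(\dot P+P^2+2b_1P+\vartheta^2)\|\xi\|^2+\mathcal R\\
&\ge\|\hat z\|^2-(\dot P+\Psi(P))\|\xi\|^2+\mathcal R\ \ge\ \|\hat z\|^2+\epsilon\|\xi\|^2+\mathcal R.
\end{align*}
The second inequality uses \eqref{eq:Psi}. We have $V(0)=0$, and (A3) gives
\[
V(T)\le-\epsilon\|\xi_T\|^2+\|\xi_T\|\,\|\Delta\ii^g\|.
\]
Multiply the differential inequality by $\exp(-2\int_0^t\vartheta)\in[e^{-\ell T},1]$ and integrate. Since $\|z\|+\|y\|\le C(\|\hat z\|+\|\xi\|)$, Young's inequality yields
\[
\int_0^T(\|\xi_t\|^2+\|y_t\|^2)dt\le C\|\Delta\ii\|_{\mathbb I}^2.
\]
Finally, $\e\sup_t|\xi_t|^2\le T\int_0^T\|\dot\xi_t\|^2dt\le C\|\Delta\ii\|_{\mathbb I}^2$. None of the constants involves $L$ or $\gamma$. \qed

\section{Proof of Lemma~\ref{lem:read}}\label{app:B}

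Fix $i$. We work in the filtration of $(\xi_0,W)$, with unconditional laws. The proofs of Lemma~\ref{lem:stab} and Theorem~\ref{thm:drift}(i) apply there without change. For a drift independent of $m$ they hold for every $T$, since we may take $\ell=1/T$.

\emph{Step 1: existence.} For $(\beta,\varsigma)\in C([0,T];[-B,B]^2)$, let $(X,p)$ be the unique solution of \eqref{fbsde} with costs $(f^i,0)$ and with $(b_0,\sigma_0)$ replaced by $(\beta_t,\varsigma_t)$. Let $(X',p')$ correspond to $(\beta',\varsigma')$, and put $X''=X'+\int_0^\cdot(\varsigma-\varsigma')dW$. Then $(X'',p')$ solves the first system with the input $(\beta'-\beta,\,f_x^i[X']-f^i_x[X''],\,0)$. By Lemma~\ref{lem:stab}, $(X,p)\in\mathcal S^2_\f\times\lr^2_\f$ is a Lipschitz, hence bounded, function of $(\beta,\varsigma)$. So the map
\[
(\beta,\varsigma)\mapsto\big(b_0(\lr(X_t)),\sigma_0(\lr(X_t))\big)_{t\le T}
\]
is continuous, and its values are uniformly $\frac12$-H\"older in $t$. Schauder's theorem gives a fixed point $(\beta,\varsigma)$, and hence a solution $(X^i,p^i)$.

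\emph{Step 2: the mean.} For a bounded $Q\ge0$, let $k^Q$ solve $\dot k=k^2-Q$ with $k(T)=0$, so that $0\le k^Q\le\int_0^TQ$. Take $Q=\gamma\theta\mathbf1_{J'}$ with $\gamma>0$ fixed. Then $k^Q\le\gamma/t_0$ and
\[
k^Q(t_0+\tau)=\sqrt{\gamma\theta}\tanh(\tau\sqrt{\gamma\theta})\to\gamma/t_0.
\]
Before time $t_0+\tau$, the function $1/k^Q$ has slope $-1$. Therefore
\begin{equation}\label{eq:contr}
\exp\Big(-\int_0^tk^Q\Big)\to\frac1{1+\gamma}\qquad\text{uniformly in }t\in J.
\end{equation}
The means $\bar x=\e X^i$ and $\bar p=\e p^i$ satisfy $\dot{\bar x}=\beta-\bar p$ and $\dot{\bar p}=-\iota\theta\mathbf1_{J'}(\bar x-2c_i)$, with $\bar x_0=\bar p_T=0$. In case (b), write $\bar p=k(\bar x-2c_i)+\eta$ with $k=k^{\theta\mathbf1_{J'}}$. Then $\dot\eta=k(\eta-\beta)$ and $\eta_T=0$, so $|\eta|\le B$. Using \eqref{eq:contr} with $\gamma=1$, we obtain in case (b)
\begin{equation}\label{eq:mean}
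|\bar x_t-c_i|\le2Bt_0+o(1),\qquad t\in J.
\end{equation}

\emph{Step 3: a Gaussian approximation.} Let $Q^-=K^2\mathbf1_J$, $Q^+=\gamma_i\theta\mathbf1_{J'}$ and $k^\pm=k^{Q^\pm}$. On $\Omega_\pm$, define
\[
dY_t=-k^\pm_tY_tdt+\varsigma_tdW_t,\quad Y_0=Z\mathbf1_{\Omega_+},\qquad\hat X=\bar x+x^\pm+Y,\qquad\hat p=\bar p-\dot x^\pm+k^\pm Y.
\]
The process $Y$ is centered on each of $\Omega_\pm$, so $\e\hat X=\bar x$. We have $\hat X_0=\xi_0$, $\hat p_T=0$ and $d\hat X=(\beta-\hat p)dt+\varsigma dW$. The drift of $\hat p$ is
\[
\dot{\bar p}-\ddot x^\pm-Q^\pm Y=\dot{\bar p}-(\hat\phi-\e\hat\phi),\qquad\text{where }\hat\phi=Q^\pm Y+\ddot D\,\mathbf1_{\Omega_+}.
\]
By the definition of $\phi_i$, we have $\hat\phi_t=\phi_i(t,\hat X_t^c)$, except when $t\in J$ and the event
\[
\mathcal B_t=(\Omega_-\cap\{Y_t>w\})\cup(\Omega_+\cap\{|Y_t|>n/2\})
\]
occurs.

On $\Omega_+$, $Y_t$ is $Z\exp(-\int_0^tk^+)$ plus a centered Gaussian variable of variance at most $B^2t$. On $\Omega_-$, it is centered Gaussian with variance
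\[
\rho_t=\int_0^t\exp\Big(-2\int_{t'}^tk^-\Big)\varsigma_{t'}^2\,dt'.
\]
On $J$ we have $k^-_t=K\tanh(K(t_0+3\tau-t))$. As $K\tau=n^9$, it follows that $k^-/K\to1$ uniformly on $[t_0,t_0+2\tau]$. Since $1/k^-$ has slope $-1$ before $t_0$, for large $n$
\begin{equation}\label{eq:rho}
\rho_{t_0}\le B^2/k^-_{t_0}\le2B^2/K,\qquad\rho_t\le4B^2\tau\quad(t\in J).
\end{equation}
Now $w^2/\tau=n^2$, so $\mathbb P(\mathcal B_t)\le Ce^{-cn^2}$. The $L^4$ norms of $\hat\phi_t$ and $\phi_i(t,\hat X_t^c)$ grow at most polynomially in $n$. Hence $(\hat X,\hat p)$ solves the system of Step 1 with an input of norm $O(n^{-j})$ for every $j$. The constant in Lemma~\ref{lem:stab} does not depend on the costs, so
\begin{equation}\label{eq:close}
\sup_t\|X^i_t-\hat X_t\|=O(n^{-j})\qquad\text{for every }j.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:contr}, $\exp(-\int_0^tk^+)\to a_i$ on $J$. Since $\epsilon n^2\to0$, we get $\|\hat X_t^c-a_iZ\|\le B\sqrt{t_0}+o(1)$ on $J$. Combine this with \eqref{eq:close}, and with translation invariance in case (a) or \eqref{eq:mean} in case (b). It follows that
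\[
|\varsigma_t^2-v_i|\le C_0\sqrt{t_0}+o(1),\qquad t\in J.
\]
For $t\in J'$, set
\[
v_{i,n}(t):=2K\rho_t=2K\rho_{t_0}e^{-2\int_{t_0}^tk^-}+\int_{t_0}^t2Ke^{-2\int_{t'}^tk^-}\varsigma_{t'}^2\,dt'.
\]
The first term tends to $0$ by \eqref{eq:rho}, and the total weight in the integral tends to $1$. Hence $|v_{i,n}(t)-v_i|\le C_0\sqrt{t_0}+o(1)$. The contribution of $\Omega_-$ to $\Theta_t(\lr(\hat X_t))$ is exactly $H(2K\rho_t)$, and that of $\Omega_+$ is at most $\epsilon^{-1}\mathbb P(\mathcal B_t)$. The Lipschitz constant of $\Theta_t$ is polynomial in $n$, so \eqref{eq:close} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:cell}}\label{app:C}

\emph{Step 1: a problem on the circle.} Let $\mathcal C$ be the space of smooth, compactly supported functions of $(\varrho,z)\in(\frac12,\frac{e^2}2)\times(\br/2\pi\mathbb Z)$. Fix $v=\eta\beta(\varrho)\cos z\in\mathcal C$, where $\beta\not\equiv0$ and $\eta>0$. Put $\delta=\nu_2-\nu_1$ and
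\[
\mu=\frac{e^{-v/\delta}}{\int e^{-v/\delta}dz},\qquad\mathcal D\varphi=-\delta\varphi_{zz}+v_z\varphi_z=-\frac\delta\mu(\mu\varphi_z)_z.
\]
For $\varphi\in\mathcal C$, two integrations in $z$ give a unique $\varphi^\sharp\in\mathcal C$ such that
\[
\mathcal D\varphi^\sharp+\varphi=\int\varphi\mu\,dz,\qquad\varphi^\sharp(\varrho,0)=0.
\]
Define
\[
u_1=\big(-v_\varrho-\nu_2v_{zz}+\tfrac12v_z^2\big)^\sharp,\qquad u_2=u_1+v,
\]
\[
H_i=-\partial_\varrho u_i-\nu_i\partial_z^2u_i+\tfrac12(\partial_zu_i)^2,\qquad B_i=-\partial_\varrho-\nu_i\partial_z^2+(\partial_zu_i)\partial_z.
\]
Then $B_2-B_1=\mathcal D$ and $B_i\partial_zu_i=\partial_zH_i$. Write $\simeq$ for equality up to a function of $\varrho$ alone. By the choice of $u_1$,
\begin{equation}\label{eq:H}
H_2-H_1=\mathcal Du_1-v_\varrho-\nu_2v_{zz}+\tfrac12v_z^2\simeq0.
\end{equation}
As $\eta\to0$, the $u_i$ tend to zero with all their derivatives. Fix $\eta$ so small that $e^4|\partial_z^2H_1|\le\frac12$.

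Let $*$ denote the formal adjoint. Since $\mathcal D^*\mu=0$, we have $B_2^*\mu=B_1^*\mu=\mu_\varrho-\nu_1\mu_{zz}-(\mu\,\partial_zu_1)_z$. Using \eqref{eq:H}, we get
\[
\frac\delta\mu B_2^*\mu\simeq-v_\varrho+\nu_1v_{zz}-\frac{\nu_1}\delta v_z^2+\mathcal Du_1\simeq(\nu_1+\nu_2)\Big(v_{zz}-\frac{v_z^2}{2\delta}\Big).
\]
Where $\beta\ne0$, the right side is not constant in $z$. Hence $B_2^*\mu\not\equiv0$, and there is $\chi\in\mathcal C$ such that $c(\varrho):=\int\mu B_2\chi\,dz$ has integral $1$. Put $\tilde\chi_1=(B_2\chi)^\sharp$ and $\tilde\chi_2=\tilde\chi_1+\chi$. Then
\[
B_2\tilde\chi_2-B_1\tilde\chi_1=B_2\chi+\mathcal D\tilde\chi_1=c(\varrho).
\]

\emph{Step 2: change of variables.} For $r\in[0,1]$, let $\varrho=e^{2r}/2$ and $z=e^ry$. Define
\[
V_i=y+e^r\partial_zu_i,\qquad\chi_1=\tilde\chi_1,\qquad\chi_2=\tilde\chi_2+\int_{1/2}^\varrho c\,d\varrho'-r.
\]
For any smooth $\varphi(\varrho,z)$, the chain rule gives $\mathcal A_i\varphi=e^{2r}B_i\varphi$. Therefore
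\[
\mathcal A_iV_i=V_i-e^r\partial_zu_i+e^{3r}B_i\partial_zu_i=y+e^{3r}\partial_zH_i=:\Phi.
\]
By \eqref{eq:H} this does not depend on $i$, and $\partial_y\Phi=1+e^{4r}\partial_z^2H_1\ge\frac12$. With $\psi=e^{2r}B_1\tilde\chi_1$, we have $\mathcal A_1\chi_1=\psi$ and
\[
\mathcal A_2\chi_2=\psi+e^{2r}c-(e^{2r}c-1)=\psi+1.
\]
Near $r=0$ and $r=1$, the functions $V_i-y$, $\Phi-y$, $\chi_1$ and $\psi$ vanish, while $\chi_2$ equals $-r$ and $1-r$ respectively. So the $1$-periodic extensions in $r$ are smooth and satisfy (i)--(iii). \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:D}

The terminal cost is admissible, since $\la\Delta g_x,\Delta X\ra=K|\e\Delta X|^2$. Fix $t\ge t_0$, $|a|\le a_0$, $w\le w_0$ and $X,X'\in L^2$. Put
\[
\alpha=\sum_j\big|\Delta[S-s_j]_w\big|.
\]
The strips $\{|S-s_j|\le w\}$ are disjoint, so $\alpha\le|\Delta S|$ and
\begin{equation}\label{eq:Lam}
\Delta\Lambda\,\Delta S=|\Delta S|^2+\kappa\alpha|\Delta S|\ge|\Delta S|^2+\kappa\alpha^2.
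\end{equation}
If one of $S,S'$ is at most $2s_2$, Lemma~\ref{lem:S}(i) gives
\begin{equation}\label{eq:cent}
\|\Delta X^c\|\le|\Delta S|+2s_2\|\Delta\zeta\|.
\end{equation}

We claim that
\begin{equation}\label{eq:e}
|e_i|\le w,\qquad|\Delta e_i|\le C(\alpha+\|\Delta\zeta\|),
\end{equation}
with $C$ depending only on $\operatorname{Lip}\nu$ and $s_2$. The first bound is clear. If both $S$ and $S'$ lie in the $i$-th strip, then $|\Delta S|=\alpha$, and the second bound follows from \eqref{eq:cent} and the translation invariance of $\nu$. If only $S$ does, then $|\Delta e_i|\le w-|S-s_i|\le\alpha$, and symmetrically for $S'$. If neither does, then $\Delta e_i=0$.

Let $F^0$ and $G^0$ be $F$ and $G$ without their last sums, those carrying the factor $K^{-1/2}$. Suppose that
\begin{equation}\label{eq:w}
w\sum_i\|\partial_y^3V_i\|_\infty\le\tfrac18.
\end{equation}
Then Lemma~\ref{lem:cell}(i), \eqref{eq:Lam}, \eqref{eq:e} and Young's inequality give
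\begin{align*}
\Delta F^0\Delta y&\ge\tfrac38|\Delta y|^2-C(\alpha+\|\Delta\zeta\|)|\Delta y|\ge\tfrac14|\Delta y|^2-C_1(\alpha^2+\|\Delta\zeta\|^2),\\
\Delta G^0\Delta S&\ge|\Delta S|^2+\kappa\alpha^2-C(|\Delta y|+\alpha+\|\Delta\zeta\|)|\Delta S|\\
&\ge\tfrac12|\Delta S|^2+\kappa\alpha^2-C_1(|\Delta y|^2+\alpha^2+\|\Delta\zeta\|^2).
\end{align*}
Here $C_1>0$ is independent of $R,\kappa,w,\Lambda_0,a$ and $K$.

We now choose the parameters in order. Take an integer $R\ge4C_1+4$, and put $\kappa=C_1(R+1)$. Take $w\le\min\{w_0,1/\kappa\}$ satisfying \eqref{eq:w}. Take $\Lambda_*$ so large that $\us\Lambda_*/2\ge\kappa+1$, and that $G^0\ge\Lambda_*/2+1$ whenever $\Lambda_0\ge\Lambda_*$. Then
\begin{equation}\label{eq:main}
R\Delta F^0\Delta y+\Delta G^0\Delta S+\tfrac12\us\Lambda_*\|\Delta\zeta\|^2\ge|\Delta y|^2+\tfrac12|\Delta S|^2+\|\Delta\zeta\|^2.
\end{equation}

Let $\Lambda_*\le\Lambda_0\le\Lambda^*$. Since $b_0$ and $\sigma_0$ are translation invariant, the functions $\sqrt K(F-F^0)$ and $\sqrt K(G-G^0)$ are bounded and Lipschitz in $(y,X^c)$, uniformly in $K\ge1$. They vanish for $S\ge2s_2$. So for large $K$ we have $G\ge\Lambda_*/2$ and, by \eqref{eq:cent},
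\[
R\,|\Delta(F-F^0)\Delta y|+|\Delta(G-G^0)\Delta S|\le\tfrac12\big(|\Delta y|^2+|\Delta S|^2+\|\Delta\zeta\|^2\big).
\]
Lemma~\ref{lem:S}(ii) and \eqref{eq:main} now yield
\[
\la\Delta f_x,\Delta X\ra\ge\frac KR\Big(R\Delta F\Delta y+\Delta G\Delta S+\tfrac12\us\Lambda_*\|\Delta\zeta\|^2\Big)\ge0,
\]
which is (A3). Finally, for fixed $K$, the functions $F$ and $G$ are Lipschitz in $m$ and $0\le G\le C(1+s(m))$, uniformly in $t$. So (A2) follows from Lemma~\ref{lem:S}(iii). \qed

\end{document}
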